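# A Matched Kinetic Map beyond the Edge of Stability: Global Attraction on Quadratics at Every Momentum and Learning Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

A kinetic map shortens the step of a momentum method when the momentum is large. Beyond the edge of stability it creates a period-two orbit on which the effective step sits exactly at the edge, but with heavy momentum other attractors compete with this orbit. We show how to remove all attractors of higher period on quadratics: apply the damper of VRAdam, without preconditioning, to the logarithm of a nonnegative loss, and match the two scales. We prove three main results.

(i) On every strictly convex quadratic, at every learning rate and every momentum coefficient $b\in(0,1)$, each trajectory converges to the minimizer or to a period-two orbit. Beyond the edge, almost every trajectory ends along the sharpest direction, exactly at the effective edge.

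(ii) Suppose that the method starts from rest beyond the edge, with a component along the sharpest direction. Then the effective step always exceeds half the edge step, and its squared relative deviations from the edge have an explicitly bounded sum. No spectral gap is needed. With $1-b$ of order $1/T$, a weighted average of $T$ iterates has error $O(T^{-2})$.

(iii) The construction is unique among analytic, non-increasing, radial step multipliers combined with a $C^1$ non-increasing loss multiplier. Up to rescaling, every other pair has an attracting period-four orbit on some quadratic once $b$ is close to one.

An approximate form of (i) holds for a class of smooth non-convex losses with nondegenerate zeros, when the scale of the map is small.

## 1 Introduction

Since Polyak (1964), momentum methods have been designed by analogy with a damped particle. The analogy leaves the kinetic energy free, and Hamiltonian descent, relativistic optimizers and VRAdam all use this freedom (Maddison et al., 2018; França et al., 2020; Vaidhyanathan et al., 2026). For small steps the mechanical energy decreases, which explains why such methods settle down.

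This explanation is lost at the step sizes of deep learning. Full-batch training often runs at the *edge of stability* (EoS), where the iterates oscillate along the sharpest direction (Cohen et al., 2021). Itin (2026) showed that a kinetic map has a symmetric period-two orbit beyond the edge, found when it is locally stable, and observed that its effective step equals the edge step. His experiments also exposed a global problem. With momentum, trajectories can end on period-four or chaotic attractors. The most robust map he singled out pays with a rapidly growing oscillation, and large starts escaped the orbit for every map he tested. He attributed the competing attractors to capture into resonance and left the heavy-momentum limit open.

We ask whether an optimizer of this kind can be *guaranteed* to find the effective edge, however heavy its momentum. No smooth kinetic map in the class we consider can do so on its own. If the loss may also be transformed, exactly one pair of shapes can. It uses the non-convex damper of VRAdam, which on its own fails even the local test at large learning rates. We prove the following.

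1. **Global attraction (Section 3).** The matched method has an exact Lyapunov function on every nonnegative, strictly convex quadratic. Every trajectory converges to an orbit of period at most two, with no restriction on dimension, learning rate or momentum $b<1$.
2. **The effective edge at finite times (Section 4).** For starts from rest beyond the edge that excite the sharpest direction, a second Lyapunov function bounds the total deviation from the effective edge. A third gives an accelerated rate for averaged iterates.
3. **Uniqueness (Section 5).** Under monotonicity and smoothness assumptions, the absence of attracting period-four orbits as $b\to1$ forces the damper, the logarithm and, asymptotically, the matching.
4. **Non-quadratic losses (Section 6).** For small scale, an approximate effective-edge law holds from almost every start on smooth coercive losses with nondegenerate zeros, unless the trajectory converges to a critical point of positive loss.

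Section 7 relates the method to elliptic billiards and states the limitations.

## 2 Background and matched kinetic maps

### 2.1 Related work

**Edge of stability.** Without momentum, global convergence to a period-two orbit is known for gradient descent on certain even scalar losses (Ma et al., 2022). On quadratics it is known for normalized gradient descent (Arora et al., 2022) and for sharpness-aware minimization (Bartlett et al., 2023). With momentum, Regis (2026) characterizes period-two orbits variationally, and Regis & Chewi (2026) model training under the premise of an approximately period-two oscillation. Itin's (2026) stability theorem is local and scalar, and his global results are numerical. We know of no earlier global theorem for a kinetic map that covers all learning rates and all momenta.

**Cycles of momentum methods.** Heavy ball can cycle on smooth strongly convex losses even at linearly stable parameters (Lessard et al., 2016). All stable tunings converge on that class only when $b\le(\sqrt{13}-3)/2$ (Pasechnyuk-Vilensky & Takáč, 2026).

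**Loss-dependent steps.** NGN and its momentum version use the loss value to make the step robust (Orvieto & Xiao, 2024; Islamov et al., 2025). The closest algorithm is Energy Conserving Descent (De Luca et al., 2023). At $b=1$, our update (3) is their regularized update with exponent one, without momentum rotations or energy projection. They use it as a discretization that conserves energy approximately. We add friction and prove exact identities at arbitrary step size.

**Integrable maps.** On a scalar quadratic the frictionless update is of the type studied by McMillan (1971) and Quispel et al. (1988). Related vector maps appear in Moser & Veselov (1991) and Suris (1994), and the function in Lemma 3 is modelled on their Uhlenbeck-type integrals. Bernardi et al. (2023) show that the attractor of a dissipative billiard in an ellipse consists of period-two orbits and the connections between them. That is the nearest dynamical precedent for Theorem 2.

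### 2.2 Matched kinetic maps

Let $L\ge0$ be a loss on $\mathbb R^d$, let $b\in[0,1)$, and put $\kappa=(1-b)/(1+b)$. Plain EMA momentum is stable when $\eta\lambda_{\max}<a_{\rm EoS}:=2/\kappa$. We consider

$$
m_{t+1}=b\,m_t+(1-b)\,h\!\left(\frac{L(\theta_t)}\tau\right)\nabla L(\theta_t),\qquad
\theta_{t+1}=\theta_t-\eta\,g\!\left(\frac{\|m_{t+1}\|}c\right)m_{t+1},
\tag{1}
$$

with $\eta,c,\tau>0$, a *step multiplier* $g$ and a *loss multiplier* $h$. Kinetic maps are the case $h\equiv1$. The **matched method** is

$$
g(z)=\frac1{1+z^2},\qquad h(x)=\frac1{1+x},\qquad \tau=\frac{\eta c^2}{4\kappa}.
\tag{2}
$$

It applies the damper of VRAdam, without its floor, to $\tau\log(1+L/\tau)$.

The largest possible step length is $\ell=\eta c/2$, and $\tau=\ell^2/(\kappa\eta)$. Set

$$
F=\tau+L,\qquad p=m/c,\qquad N=1+\|p\|^2,\qquad a=\tfrac\ell2\nabla\log F,\qquad w=p+a .
$$

With primes denoting the next iterate, the matched method is the map $\Phi$ given by

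$$
p'=bp+(1+b)a=bw+a,\qquad \theta'=\theta-2\ell\,p'/N'.
\tag{3}
$$

The vector $w=(p+p')/(1+b)$ measures the part of the momentum that does not alternate. We say that the method *starts from rest* if $w_0=0$. Compared with $m_0=0$, this only divides the first momentum $m_1$ by $1+b$.

## 3 Period-two orbits and global attraction

**Proposition 1 (Energy identity).** *Let $L\ge0$ be differentiable, and let*

$$
E=FN+\ell\langle p,\nabla F\rangle=F+F\|w\|^2-F\|a\|^2 .
$$

*Along (3),*

$$
E'=E-(1-b^2)F\|w\|^2+N'\Big[F'-F-\tfrac12\langle\nabla F+\nabla F',\theta'-\theta\rangle\Big].
\tag{4}
$$

*The bracket vanishes when $L$ is quadratic.*

*Proof.* Since $bw=p'-a$,

$$
E-(1-b^2)F\|w\|^2=F+F\|p'-a\|^2-F\|a\|^2=FN'-\ell\langle p',\nabla F\rangle .
$$

Subtract this from $E'=F'N'+\ell\langle p',\nabla F'\rangle$ and use $\ell p'=-N'(\theta'-\theta)/2$. ∎

**Quadratic model.** In this section and the next,

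$$
L(\theta)=L^*+\tfrac12(\theta-\theta^*)^\top H(\theta-\theta^*),\qquad H\succ0,\quad L^*\ge0 .
$$

Put $F^*=\tau+L^*$, $S=\ell\,(H/(2F^*))^{1/2}$, $u=S(\theta-\theta^*)/\ell$ and $D=F/F^*=1+\|u\|^2$. Then $a=Su/D$, and (3) becomes

$$
p'=bp+(1+b)\frac{Su}{1+\|u\|^2},\qquad u'=u-\frac{2Sp'}{1+\|p'\|^2}.
\tag{5}
$$

Let $R_j$ denote the eigenvalues of $S^2$. The largest one is

$$
R=\frac{\ell^2\lambda_{\max}}{2F^*}=\frac{\eta\lambda_{\max}}{a_{\rm EoS}}\,h(L^*/\tau).
$$

The minimizer is beyond the edge when $R>1$. The *effective ratio* of step $t$ is

$$
R_{{\rm eff},t}=\frac{\eta\lambda_{\max}}{a_{\rm EoS}}\,g_{t+1}\bar h_t
=\frac{\ell^2\lambda_{\max}}{N_{t+1}(F_t+F_{t+1})}
=\frac{2R}{N_{t+1}(D_t+D_{t+1})}.
\tag{6}
$$

Here $g_{t+1}=1/N_{t+1}$, and $\bar h_t$ is the harmonic mean of the loss multipliers at the two ends of the step. This is the mean that locates the edge when the multipliers alternate; see (13).

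**Theorem 2 (Global attraction).** *Run the matched method on the quadratic model, with any $\eta,c>0$ and $b\in[0,1)$.*

*(i) If $R\le1$, every trajectory converges to the minimizer.*

*(ii) If $R>1$, every trajectory converges to the minimizer or to a period-two orbit along an eigenvector of $H$. The orbits with eigenvalue $R_j$ are the following.*

| orbit | exists for | position | momentum |
|---|---|---|---|
| symmetric | $R_j>1$ | $u'=-u,\ \ \lVert u\rVert^2=\sqrt{R_j}-1$ | $\lVert p\rVert=\lVert u\rVert$ |
| reciprocal | $R_j>4$ | $u'=-u/\lVert u\rVert^2,\ \ \lVert u\rVert+\lVert u\rVert^{-1}=\sqrt{R_j}$ | $\lVert p\rVert=1$ |

*On both, $p'=-p$ and $R_{\rm eff}=R/R_j$.*

*(iii) If $R>1$ and $b>0$, then for Lebesgue-almost every $(\theta_0,m_0)$ the limit is a period-two orbit along a top eigenvector, and $R_{{\rm eff},t}\to1$.*

*Proof sketch.* The energy is coercive and decreases unless $w=0$. Hence all limit points satisfy $w=w'=0$, and solving these equations gives the table. On an orbit with $R_j<R$ the top direction is unstable. Appendix A has the complete proof.

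On the symmetric top orbit, $\|m\|/c$ grows as $R^{1/4}$. For the cubic-Legendre map of Itin (2026) it grows as $R^2$. Robustness therefore does not require a rapidly growing oscillation.

## 4 The effective edge at finite times

### 4.1 A Lyapunov function for the top mode

Consider a start from rest whose displacement $\theta_0-\theta^*$ has a nonzero component in the top eigenspace. In each eigenspace $p_0$ is parallel to $u_0$, and (5) preserves that line. We may therefore discard the unused directions and assume that $S$ is diagonal, with $R=R_1>R_j$ for $j\ge2$. In this subsection the subscripts $1$ and $j$ denote coordinates. Put $y=Su$ and

$$
Q=Dw_1^2+\sum_{j\ge2}\frac{(y_1w_j-y_jw_1)^2}{R_1-R_j},\qquad
Z=u_1^2\Big(\frac RD-1\Big)-Q .
$$

**Lemma 3 (Growth of the top mode).** *Along (5), $Z'=Z+(1-b^2)Q$.*

*Proof.* Since $w=p+y/D$,

$$
-Z=u_1^2+Dp_1^2+2y_1p_1+\sum_{j\ge2}\frac{(y_1p_j-y_jp_1)^2}{R_1-R_j}.
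\tag{7}
$$

Replacing $w$ by $bw=p'-y/D$ gives, in the same way,

$$
-Z-(1-b^2)Q=u_1^2+Dp_1'^2-2y_1p_1'+\sum_{j\ge2}\frac{(y_1p_j'-y_jp_1')^2}{R_1-R_j}.
\tag{8}
$$

We subtract (8) from (7) evaluated at $(u',p')$. By (5),

$$
y_j'=y_j-2R_jp_j'/N',\qquad
\delta_j:=u_j'^2-u_j^2=-2p_j'(y_j+y_j')/N' .
$$

Factoring the difference of squares shows that the $j$th summand changes by $p_j'^2\delta_1-p_1'^2\delta_j$. So the sum changes by $\|p'\|^2\delta_1-p_1'^2(D'-D)$. The other terms change by $\delta_1+p_1'^2(D'-D)-N'\delta_1$. The total is zero because $N'=1+\|p'\|^2$. ∎

### 4.2 A sum rule

Let $\Pi$ be the projection onto the top eigenspace, and put

$$
\mu=\frac{\eta\lambda_{\max}}{a_{\rm EoS}}\,h(L(\theta_0)/\tau)=\frac R{D_0},\qquad
\omega=\frac{\lambda_{\max}\|\Pi(\theta_0-\theta^*)\|^2}{2F(\theta_0)} .
$$

Thus $\mu>1$ says that the start is beyond the edge, and $\omega$ is the share of the top eigenspace in $F(\theta_0)$.

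**Theorem 4 (Sum rule for the effective edge).** *Start the matched method from rest on the quadratic model, with $b\in[0,1)$, $\mu>1$ and $\omega>0$. Then $R_{{\rm eff},t}>1/2$ for every $t\ge0$, and*

$$
\sum_{t=0}^\infty\Big(\frac1{R_{{\rm eff},t}}-1\Big)^2\le\frac{1+b^2}{1-b^2}\,\log\frac{\mu}{(\mu-1)\,\omega}.
\tag{9}
$$

*Every such trajectory converges to a period-two orbit along a top eigenvector.*

*Proof.* At rest $Q_0=0$, so $Z_0=\omega D_0(\mu-1)>0$. Since $Q\ge Dw_1^2\ge0$, Lemma 3 gives

$$
0<Z_t\le Z_{t+1}=D_ta_{1,t}^2-u_{1,t}^2-b^2Q_t\le D_ta_{1,t}^2\le R .
$$

In particular $a_{1,t}\ne0$, and we may define $\xi_t=w_{1,t}/a_{1,t}$. From $0<Z_t\le D_t(a_{1,t}^2-w_{1,t}^2)$ we get $|\xi_t|<1$. Moreover,

$$
(1-b^2)\,\xi_t^2\le\frac{(1-b^2)Q_t}{D_ta_{1,t}^2}\le\frac{Z_{t+1}-Z_t}{Z_{t+1}}\le\log\frac{Z_{t+1}}{Z_t}.
$$

Summing gives

$$
(1-b^2)\sum_t\xi_t^2\le\log\frac R{Z_0}=\log\frac{\mu}{(\mu-1)\omega}.
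$$

Next, $p'=bw+a=w'-a'$ implies

$$
p_{1,t+1}=(1+b\xi_t)\,\frac{y_{1,t}}{D_t}=-(1-\xi_{t+1})\,\frac{y_{1,t+1}}{D_{t+1}}\ne0 .
$$

Substituting into $y_{1,t}-y_{1,t+1}=2Rp_{1,t+1}/N_{t+1}$ yields

$$
\frac{D_t}{1+b\xi_t}+\frac{D_{t+1}}{1-\xi_{t+1}}=\frac{2R}{N_{t+1}} .
$$

By (6), $R_{{\rm eff},t}$ is a convex combination of $1/(1+b\xi_t)$ and $1/(1-\xi_{t+1})$. Its reciprocal therefore lies between $1+b\xi_t$ and $1-\xi_{t+1}$. Hence

$$
1/R_{{\rm eff},t}<2,\qquad (1/R_{{\rm eff},t}-1)^2\le b^2\xi_t^2+\xi_{t+1}^2 .
$$

This proves (9). The last claim follows from Theorem 2(ii), since $R_{{\rm eff},t}\to1$ and $R>1$. ∎

The number of steps with $|1/R_{\rm eff}-1|>\epsilon$ is at most $\epsilon^{-2}$ times the right side of (9). The dimension and the rest of the spectrum enter only through $\mu$ and $\omega$.

**Remark 5 (Zero initial momentum).** If $m_0=0$, then (7) and Lemma 3 show that after one step $Z=\omega D_0\,((1-b^2)\mu-1)$. So the theorem also holds for this initialization, for $t\ge1$, with $\mu$ replaced by $(1-b^2)\mu$ in both the hypothesis and the bound.

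### 4.3 Acceleration beyond the edge

The oscillation can be removed by averaging. Let

$$
\bar\theta_T=\frac{\sum_{t<T}(\theta_t/F_t+\theta_{t+1}/F_{t+1})}{\sum_{t<T}(1/F_t+1/F_{t+1})}.
$$

**Theorem 6 (Accelerated rate).** *Start the matched method from rest on the quadratic model, with $b\in[0,1)$ and $\mu>1$. For every $T\ge1$,*

$$
L(\bar\theta_T)-L^*\le\frac32\,(1+\kappa T)^{3/2}\,\frac{\lambda_{\max}\big(\|\theta_0-\theta^*\|^2+\ell^2\big)}{T^2}.
\tag{10}
$$

*Proof sketch.* A third Lyapunov function controls the distance to the minimizer, and the bound $R_{\rm eff}>1/2$ keeps the total weight of the average large. Appendix B has the complete proof.

For example, let $L^*=0$, $\kappa=1/T$ and $\ell\ge\sqrt2\,\|\theta_0-\theta^*\|$, and set $c=2\ell/\eta$. Then $\mu>1$ for *every* $\eta>2a_{\rm EoS}/\lambda_{\max}$, and the error is at most $7\lambda_{\max}\ell^2/T^2$. Adaptive methods such as UniXGrad (Kavis et al., 2019) also attain this order from a distance bound. Here it is attained with constant parameters at which the minimizer is linearly unstable.

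## 5 Uniqueness of the matched pair

Call a pair of functions $g,h:[0,\infty)\to(0,1]$ *admissible* if:

- both are non-increasing and equal one at zero;
- $h$ is $C^1$;
- $g$ is real-analytic on $(0,\infty)$, and $\phi(z)=z\,g(|z|)$ is $C^1$ on $\mathbb R$.

With $h\equiv1$, this includes the VR, relativistic, cubic-Legendre and quartic-Legendre maps of Itin (2026).

**Theorem 7 (Uniqueness).** *Let $(g,h)$ be admissible, with $g$ non-constant. Suppose there are $b_n\uparrow1$ and $\eta_n,c_n,\tau_n>0$ such that, for each $n$, method (1) has no asymptotically stable orbit of least period four on any scalar loss $L^*+\lambda\theta^2/2$ with $L^*\ge0$ and $\lambda>0$. Then, for some $\alpha,\alpha'>0$,*

$$
g(z)=\frac1{1+\alpha z^2},\qquad h(x)=\frac1{1+\alpha'x},\qquad
\frac{\eta_nc_n^2}{4\kappa_n\tau_n}\to\frac\alpha{\alpha'} .
\tag{11}
$$

*Proof sketch.* Without friction there are two explicit families of small period-four orbits. If a member of either family is elliptic, weak friction makes it attracting. Excluding this gives two opposite differential inequalities for $1/g$ and $1/h$, which force (11). Appendix C has the complete proof.

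Absorbing $\alpha$ and $\alpha'$ into $c$ and $\tau$ turns (11) into (2), with the matching holding in the limit. Theorems 2 and 7 thus give a dichotomy. For the shapes (11) with matched scales, all trajectories on all nonnegative strictly convex quadratics converge to orbits of period at most two. For any other admissible pair with $g$ non-constant, there is $b_0<1$ such that, for all $b\in(b_0,1)$ and all $\eta,c,\tau$, some scalar quadratic has an attracting period-four orbit. In particular, no admissible kinetic map works on its own, however large its elasticity.

## 6 Non-quadratic losses

For a general loss, the bracket in (4) is the error of the trapezoid rule, which is cubic in the step. Marumo & Takeda (2024) use this estimate for heavy ball. Here it lets friction control the trajectory until the quadratic model applies.

**Theorem 8 (Effective edge for smooth losses).** *Let $L\ge0$ be coercive, with a bounded, Lipschitz Hessian and finitely many critical points. Suppose that at each zero of $L$ the Hessian is positive definite with simple eigenvalues. Fix $\eta>0$, $b\in(0,1)$ and $\epsilon>0$. There are $C,c_0>0$ such that, for each $c<c_0$ and almost every $(\theta_0,m_0)\in\mathbb R^{2d}$, the matched method does one of the following.*

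*(a) It converges to a critical point with $L>0$.*

*(b) For some zero $\theta^*$ of $L$ and all large $t$,*

$$
\|\theta_t-\theta^*\|\le C\ell,\qquad \|\theta_{t+2}-\theta_t\|\le\epsilon\ell,\qquad
|R_{{\rm eff},t}-\min(R,1)|\le\epsilon .
$$

*Here $\lambda_{\max}$ is the top eigenvalue of $\nabla^2L(\theta^*)$, $R=\eta\lambda_{\max}/a_{\rm EoS}$, and $R_{{\rm eff},t}$ is given by the first two expressions in (6).*

The proof is in Appendix D. Convexity is not assumed. If all critical points are zeros of $L$, only (b) can occur.

## 7 Discussion and conclusions

### 7.1 Connections to nonlinear dynamics

**Integrals and resonances.** Weak friction typically turns resonance islands of a symplectic map into attractors. At $b=1$, and for simple spectrum, the calculation of Lemma 3 works for every index and gives $d$ conserved quantities of (5). Friction acts only by contracting $w$. Any conserved quantity that is a function of $u$ plus a nonnegative quadratic form in $w$ therefore becomes a Lyapunov function. The functions $E$ and $-Z$, and the function $V$ of Appendix B, all have this form.

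**Elliptic billiards.** Set $b=1$ and drop the ones from the denominators in (5). The set $\langle S^{-1}u,p\rangle=-1$ is then invariant, and $\|S^{-1}u\|$ is conserved on it. The point $S^{-2}u$ stays on an ellipsoid with normal $u$ and moves along $S^{-1}p'$, which is the reflection of $S^{-1}p$ in the tangent plane. The large-amplitude limit of the frictionless method thus contains the billiard in an ellipsoid.

### 7.2 Limitations

The exact results concern deterministic gradients, quadratic losses and a map on the norm of the whole momentum. They do not cover per-tensor maps, a changing preconditioner or progressive sharpening. The method needs a lower bound on the loss, and it is slow where $L\gg\ell^2\lambda_{\max}$. For $R>4$ we do not exclude the reciprocal orbit, on which the effective-edge law holds with the harmonic mean in (6).

Theorem 7 is uniqueness within the family (1). The period-four orbits in its proof occur near half the edge step, where they coexist with a stable minimizer. Theorem 8 excludes manifolds of minimizers. We report no experiments and make no claim about performance on networks.

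### 7.3 Conclusions

On quadratics, the effective edge of stability can be a global property of a momentum method, however heavy its momentum. This requires a kinetic energy and a loss transformation that fit each other, and among admissible pairs only the two logarithms do. The main open question is whether the sum rule has an analogue when the sharpness and its eigenvector evolve during training.

## A Proofs for Section 3

We use a standard cone argument, the one behind the avoidance of unstable fixed points (cf. Lee et al., 2019).

**Lemma 9.** *Let the matrix $M$ have an eigenvalue of modulus greater than one. There is $\epsilon_M>0$ with the following property. If $\Psi$ is $C^1$ on a ball $U$ and $\|D\Psi-M\|\le\epsilon_M$ there, then the points whose forward orbits stay in $U$ form a null set.*

*Proof.* Split vectors as $v=v^++v^0$ along the generalized eigenspaces with moduli $>1$ and $\le1$. Choose norms and $\epsilon>0$ such that $|Mv^+|\ge(1+3\epsilon)|v^+|$ and $|Mv^0|\le(1+\epsilon)|v^0|$. Suppose that $\|D\Psi-M\|\le\epsilon$ in the associated maximum norm.

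If the difference $v$ of two points of $U$ satisfies $|v^+|\ge|v^0|$, so does the difference of their images, and $|v^+|$ grows by a factor of at least $1+2\epsilon$. Since $U$ is bounded, each translate of the unstable subspace contains at most one point whose orbit stays in $U$. Fubini's theorem finishes the proof. ∎

**Theorem 2: limit points.** Let $I=E/F^*$. Then

$$
I=D+D\|w\|^2-\frac{\|Su\|^2}D\ge D+D\|w\|^2-R,\qquad I'=I-(1-b^2)D\|w\|^2 .
\tag{12}
$$

So every trajectory is bounded and $w_t\to0$. Its limit points lie in $\mathcal P=\{w=w'=0\}$. On $\mathcal P$ we have $p'=a=-p$, $a'=-a$ and $p''=-p'$. The two steps cancel, so $\Phi^2$ is the identity on $\mathcal P$.

If $u=0$ at a point of $\mathcal P$, then $p=0$. Otherwise $a'=-a$ gives $u'=-\varrho u$ with $\varrho=D'/D>0$. The equation $\varrho D=D'$ reads

$$
(\varrho-1)(1-\varrho\|u\|^2)=0 .
$$

The position update reads $(1+\varrho)u=2S^2u/(DN)$. Hence $u$ is an eigenvector of $S^2$, and its eigenvalue $R_j$ satisfies

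$$
R_j=\tfrac12N(D+D'),\qquad N=1+R_j\|u\|^2/D^2 .
$$

The first equation gives $R_{\rm eff}=R/R_j$. If $\varrho=1$, the two equations give $D=N=\sqrt{R_j}$. If $\varrho=\|u\|^{-2}$, then $D+D'=D^2/\|u\|^2$, and they give $D^2/\|u\|^2=R_j$ and $N=2$. These are the rows of the table, and substitution into (5) confirms that both are orbits. If $R\le1$, then $\mathcal P=\{0\}$, which proves (i).

**Theorem 2(ii).** The set $\mathcal P$ is a finite disjoint union of the origin and of spheres, each lying over one eigenspace. Write $X_t=(u_t,p_t)$. Since $X_{t+2}-X_t\to0$, the limit set of $(X_{2t})$ is connected. It is therefore the origin or lies in one sphere.

In the latter case let $\hat u_t,\hat p_t$ be the projections onto the corresponding eigenspace. By (5),

$$
\hat u_{t+1}\wedge\hat p_{t+1}=\hat u_t\wedge\hat p_{t+1}=b\,\hat u_t\wedge\hat p_t,
\qquad\text{so}\qquad \|\hat u_t\wedge\hat u_{t+1}\|=O(b^t).
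$$

Since $\|\hat u_t\|$ is eventually bounded below, the lines $\mathbb R\hat u_t$ converge. The limit set of $(X_{2t})$ thus has at most two points. Being connected, it has one.

**Theorem 2(iii).** Take a point of $\mathcal P$ with $R_j<R$. The origin is included by setting $R_j=N=D=D'=1$. To first order, a perturbation $v$ along a top eigenvector changes neither $D$ nor $N$, so it obeys

$$
v_{t+1}=(1+b)\Big(1-\frac{2R}{ND_t}\Big)v_t-b\,v_{t-1}.
$$

The two-step matrix has determinant $b^2$ and trace

$$
(1+b)^2\Big(1-\frac{2R}{ND}\Big)\Big(1-\frac{2R}{ND'}\Big)-2b
=1+b^2+\frac{4(1+b)^2R\,(R-R_j)}{N^2DD'} .
\tag{13}
$$

The trace exceeds $1+b^2$, so there is an eigenvalue greater than one.

Cover the compact set of these points by finitely many open balls on which Lemma 9 applies to $\Phi^2$. For $b>0$ both updates in (5) are diffeomorphisms, so preimages of null sets are null. Almost no trajectory therefore converges to one of these orbits. ∎

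## B Proof of Theorem 6

By continuity in $\theta_0$ we may assume $\omega>0$. Put

$$
x=S^{-1}u=(\theta-\theta^*)/\ell,\qquad q=1/D,\qquad C=\langle x,w\rangle,\qquad W=\|S^{-1}w\|^2 .
$$

**A third Lyapunov function.** Since $\langle x,a\rangle=1-q$,

$$
\langle x,p'\rangle=bC+1-q,\qquad \langle x',p'\rangle=C'-1+q' .
$$

Take their difference and their sum, and use $x'=x-2p'/N'$. This gives

$$
2/N'=C'-bC+q+q',
\tag{14}
$$

$$
\|x'\|^2-\|x\|^2=-\frac2{N'}(C'+q'+bC-q)=(bC-q)^2-(C'+q')^2 .
\tag{15}
$$

Computing $\|S^{-1}p'\|^2$ from $p'=w'-a'$ and from $p'=bw+a$ gives

$$
W'-2C'q'+q'-q'^2=b^2W+2bCq+q-q^2 .
\tag{16}
$$

Adding (15) and (16), we find that $V=\|x\|^2+q+C^2+W$ satisfies

$$
V'=V-(1-b^2)(C^2+W).
\tag{17}
$$

At rest, $V_0\le\mathcal V:=\|x_0\|^2+1$.

**The average.** Put

$$
A=\sum_{t<T}(q_t+q_{t+1}),\qquad \Sigma=W_T+(1-b^2)\sum_{t<T}W_t .
$$

By (17), $\Sigma\le\mathcal V$ and $|C_t|\le\sqrt{\mathcal V}$. Summing (16) also gives

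$$
\Sigma\le2\sqrt{\mathcal V}A+q_0\le3\sqrt{\mathcal V}A .
$$

Let $\bar u=S(\bar\theta_T-\theta^*)/\ell$. Summing $w'=bw+a+a'$ gives

$$
A\bar u=S^{-1}\Big(w_T+(1-b)\sum_{t<T}w_t\Big).
$$

Since $(1-b)^2/(1-b^2)=\kappa$, the Cauchy–Schwarz inequality yields

$$
\|\bar u\|^2\le(1+\kappa T)\,\frac{\Sigma}{A^2}\le(1+\kappa T)\min\Big(\frac{\mathcal V}{A^2},\ \frac{3\sqrt{\mathcal V}}A\Big).
\tag{18}
$$

**The total weight.** Let $B=\sqrt{(1+\kappa T)\mathcal V}$. Summing (14), and using (17) and Cauchy–Schwarz again,

$$
\sum_{t<T}\frac2{N_{t+1}}=A+C_T+(1-b)\sum_{t<T}C_t\le A+B .
$$

By Theorem 4,

$$
\frac2{N_{t+1}}(q_t+q_{t+1})\ge\frac8{N_{t+1}(D_t+D_{t+1})}=\frac{4R_{{\rm eff},t}}R>\frac2R .
$$

Taking square roots, summing and applying Cauchy–Schwarz gives $A(A+B)\ge2T^2/R$.

If $A\ge B$, then $A^2\ge T^2/R$, and we use the first bound in (18). If $A<B$, then $A\ge T^2/(RB)$, and we use the second. In both cases

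$$
\|\bar u\|^2\le3(1+\kappa T)^{3/2}R\,\mathcal V/T^2 .
$$

Finally, $L(\bar\theta_T)-L^*=F^*\|\bar u\|^2$ and $F^*R=\ell^2\lambda_{\max}/2$, which gives (10). ∎

## C Proof of Theorem 7

Put $\tau_0=\eta c^2/(4\kappa)$, $\gamma=\tau_0/\tau$, $s^2=\eta\lambda/a_{\rm EoS}$, $k=L^*/\tau_0$, $u=\sqrt{\lambda/(2\tau_0)}\,\theta$ and $p=m/c$. On a scalar quadratic, (1) becomes

$$
p'=bp+(1+b)\,s\,u\,h\big(\gamma(k+u^2)\big),\qquad u'=u-2s\,\phi(p').
\tag{19}
$$

As the quadratic varies, $(s,k)$ takes every value with $s>0$ and $k\ge0$. This map, again denoted by $\Phi$, is odd and has Jacobian determinant $b$. Call $X\ne0$ *elliptic* if $\Phi^2(X)=-X$ and $D\Phi^2(X)$ has non-real eigenvalues.

**Lemma 10.** *Let $(g,h)$ be admissible, with constant functions allowed, and let $b=\gamma=1$. Suppose that (19) has no elliptic point for any $s>0$ and $k\ge0$. Then $g(z)=1/(1+\alpha z^2)$ and $h(x)=1/(1+\alpha x)$ for a common $\alpha\ge0$.*

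*Proof.* Fix $k$ and put $\psi(u)=u\,h(k+u^2)$. For each small $P>0$ we construct two points with $\Phi^2(X)=-X$. In both constructions $U\to0$ as $P\to0$.

1. Choose a small $U>0$ with $U\psi(U)=2P\phi(P)$, and put $s=P/\psi(U)$. Then $(U,-P)\mapsto(0,P)\mapsto(-U,P)$.
2. Choose a small $U>0$ with $2U\psi(U)=P\phi(P)$, and put $s=U/\phi(P)$. Then $(U,0)\mapsto(-U,P)\mapsto(-U,0)$.

In both cases $2s^2g(P)\,h(k+U^2)=1$.

The one-step Jacobians have the form

$$
\begin{pmatrix}1-\zeta_i\chi_i&-\chi_i\\ \zeta_i&1\end{pmatrix},\qquad \zeta_i=2s\psi',\quad \chi_i=2s\phi',
$$

with the derivatives taken at the successive points. The trace of their product is

$$
2-(\zeta_1+\zeta_2)(\chi_1+\chi_2)+\zeta_1\zeta_2\chi_1\chi_2 .
$$

Introduce the elasticities $\varepsilon_\phi=P\phi'(P)/\phi(P)$ and $\varepsilon_\psi=U\psi'(U)/\psi(U)$. In the first case $\chi_1=\chi_2$, and in the second $\zeta_1=\zeta_2$. The traces are therefore $4\Delta_1-2$ and $4\Delta_2-2$, where

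$$
\Delta_1=(1-\varepsilon_\phi\varepsilon_\psi)\Big(1-\frac{\varepsilon_\phi\,h(k)}{h(k+U^2)}\Big),\qquad
\Delta_2=(1-\varepsilon_\phi\varepsilon_\psi)\Big(1-\frac{\varepsilon_\psi}{g(P)}\Big).
$$

A point is elliptic when $0<\Delta_i<1$. Both elasticities are at most one and tend to one as $P\to0$. Thus $\Delta_i\to0$, and the hypothesis gives $\Delta_i\le0$ for small $P$.

It follows that the second factor of $\Delta_i$ is nonpositive. This is clear if the first factor is positive. If the first factor vanishes, both elasticities equal one, and the claim follows from the monotonicity of $h$ and $g$.

Put $G(r)=1/g(\sqrt r)$, $\mathcal H=1/h$, $r=P^2$ and $x=U^2$. Then

$$
1-\varepsilon_\phi=\frac{2rG'(r)}{G(r)},\qquad 1-\varepsilon_\psi=\frac{2x\mathcal H'(k+x)}{\mathcal H(k+x)} .
$$

In the first family $x=x_1$ satisfies $x_1/\mathcal H(k+x_1)=2r/G(r)$. In the second, $x=x_2$ satisfies $2x_2/\mathcal H(k+x_2)=r/G(r)$. The two sign conditions become

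$$
G'(r)\le\frac{\mathcal H(k+x_1)-\mathcal H(k)}{x_1},\qquad
\mathcal H'(k+x_2)\le\frac{G(r)-1}r .
\tag{20}
$$

Let $\alpha=\limsup_{r\downarrow0}G'(r)$. Letting $r\to0$ in (20) and using the mean value theorem gives

$$
\alpha\le\mathcal H'(k)\le\liminf_{r\downarrow0}\frac{G(r)-1}r\le\alpha .
$$

This holds for every $k\ge0$, so $\mathcal H(x)=1+\alpha x$.

Now (20) says that $G'(r)\le\alpha$ and $G(r)\ge1+\alpha r$ for small $r$. Since $G(0)=1$, we get $G(r)=1+\alpha r$ near zero. Analyticity extends this to all $r>0$. ∎

**Completion of the proof.** Suppose that, for fixed $(s,k)$ and along a subsequence, the maps $\Phi_n$ converge locally in $C^1$ to a frictionless map $\Phi$ with an elliptic point $X$. Then $X$ is a nondegenerate fixed point of $-\Phi^2$. So $-\Phi_n^2$ has a nearby fixed point with non-real eigenvalues. Their product is $b_n^2<1$, so both have modulus $b_n$. Since $\Phi_n^4=(-\Phi_n^2)^2$, this gives an asymptotically stable orbit of least period four, contrary to the hypothesis. Hence Lemma 10 applies to every such limit.

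If $h$ were constant, the lemma applied to $(g,1)$ would make $g$ constant. So $h$ is non-constant. Let $\gamma\in[0,\infty]$ be a subsequential limit of $\gamma_n$.

- If $\gamma=0$, the limiting pair is $(g,1)$, which is again impossible.
- If $\gamma=\infty$, multiply $u$ and $p$ by $\sqrt{\gamma_n}$ and keep $\gamma_nk$ fixed. Since $\phi$ is $C^1$ with $\phi'(0)=1$, the limiting pair is $(1,h)$. The lemma makes $h$ constant, a contradiction.
- If $0<\gamma<\infty$, the lemma gives $g(z)=1/(1+\alpha z^2)$ and $h(\gamma x)=1/(1+\alpha x)$ with $\alpha>0$.

Thus $h(x)=1/(1+\alpha'x)$ with $\alpha'>0$, and every subsequential limit of $\gamma_n$ equals $\alpha/\alpha'$. ∎

## D Proof of Theorem 8

Let $\|\nabla^2L\|\le\Lambda$, let $\rho$ be a Lipschitz constant of the Hessian, and put $\Gamma=\Lambda\ell^2$. Since $L\ge0$, we have $\|\nabla F\|^2\le2\Lambda F$. Consequently $F\|a\|^2\le\Gamma/2$, the function $\sqrt F$ is $\sqrt{\Lambda/2}$-Lipschitz, and $\|\nabla^2\log F\|\le3\Lambda/F$.

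**Descent at large energy.** The bracket in (4) is at most $\rho\|\theta'-\theta\|^3/12$ in absolute value. Put $K=F\|w\|^2$, $\delta=(1-b^2)/2$ and $\tilde E=E-\delta K$. Then

$$
F+\tfrac12K-\tfrac12\Gamma\le\tilde E\le F+K .
$$

Using $\|\theta'-\theta\|=2\ell\|p'\|/N'\le\ell$, we obtain

$$
\tilde E'-\tilde E\le-\delta(K+K')+\tfrac13\rho\ell^3\min(1,\|p'\|^2).
\tag{21}
$$

We claim that

$$
\tilde E\ge7\Gamma\quad\Longrightarrow\quad K+K'\ge\Gamma\min(1,\|p'\|^2).
\tag{22}
$$

This is clear if $K\ge\Gamma$. Otherwise $F\ge6\Gamma$. Since $\sqrt6-\sqrt{1/2}>\sqrt3$, we then have $F\ge3\Gamma$ on the whole segment from $\theta$ to $\theta'$. The bound on $\nabla^2\log F$ gives $\|a'-a\|\le\|p'\|$. From $w'+bw=2p'+a'-a$ we get $\|w\|+\|w'\|\ge\|p'\|$. Hence $K+K'\ge\frac32\Gamma\|p'\|^2$, which proves (22).

Take $c$ so small that $\rho\ell^3/3\le\delta\Gamma/2$. Then $\tilde E$ never grows by more than $\Gamma$ in one step, and it falls by at least $\delta(K+K')/2$ whenever $\tilde E\ge7\Gamma$. So the set $\{\tilde E\le8\Gamma\}$ is forward invariant.

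Suppose a trajectory never enters this set. Then $F_t$ is bounded, $K_t\to0$ and, by (22), $p_t\to0$. Thus $\theta_t$ is bounded, its steps tend to zero, and $\nabla L(\theta_t)\to0$. It converges to one of the finitely many critical points. If $L>0$ there, (a) holds. If $L=0$ there, then $\tau=\lim\tilde E_t\ge8\Gamma$. In that case $R\le1/16$ and $R_{{\rm eff},t}\to R$, so (b) holds.

**Reduction to the quadratic model.** Suppose now that the trajectory enters the set. From then on $F\le9\Gamma$ and $K\le17\Gamma$. For small $c$, coercivity and nondegeneracy place $\theta_t$ within $C\ell$ of a zero $\theta^*$. The zero cannot change, since the steps are at most $\ell$. The ratio $\Gamma/\tau=\Lambda\kappa\eta$ does not depend on $c$, so $w$, $a$ and $p$ are bounded independently of $c$.

Put $S^2=\kappa\eta\nabla^2L(\theta^*)/2$ and $u=S(\theta-\theta^*)/\ell$. The states $(u,p)$ remain in a compact set $\mathcal K$ that does not depend on $c$. As $c\to0$, $F/\tau\to1+\|u\|^2$ locally in $C^2$. So the two-step map $\Psi_c$ converges locally in $C^1$ to the two-step map $\Psi$ of (5).

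By Appendix A and the simplicity of the spectrum, the set $\mathcal P$ of this quadratic model is finite. Its points are fixed by $\Psi$, and $I\circ\Psi<I$ outside $\mathcal P$.

**Trapping.** We use the usual perturbation argument for gradient-like systems (cf. Carvalho & Langa, 2009). Choose small disjoint closed balls $U_e$ around the points $e\in\mathcal P$, such that $\Psi(U_e)$ meets no other ball. On $\mathcal K$ outside these balls, $\Psi$ lowers $I$ by at least some $2\sigma>0$. Choose smaller closed balls $U_e'$ such that $I$ varies by less than $\sigma/2$ on $U_e'\cup\Psi(U_e')$. By compactness, for small $c$:

- $\Psi_c(U_e)$ meets no other ball;
- on $\mathcal K$, the map $\Psi_c$ lowers $I$ outside the $U_e'$, and lowers it by at least $\sigma$ outside the $U_e$;
- $I$ varies by less than $\sigma/2$ on $U_e'\cup\Psi_c(U_e')$.

During one stay in $U_e$, the function $I$ can increase only between the first visit to $U_e'$ and the image of the last visit. Its net gain is therefore less than $\sigma/2$. Each finite stay is followed by a step outside the balls, which loses at least $\sigma$. Since $I$ is bounded on $\mathcal K$, there are only finitely many such steps. The even iterates eventually stay in a single $U_e$.

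**Selection of the edge.** If $R\le1$, then $e$ is the origin. If $R>1$ and $e$ is not on a top orbit, then $D\Psi(e)$ has an eigenvalue greater than one, by (13). Lemma 9 then applies to $\Psi_c$ on $U_e$, provided that first the balls and then $c$ are chosen small enough. The map (3) is a $C^1$ diffeomorphism of $\mathbb R^{2d}$, so the initial states eventually trapped in such a ball form a null set.

At each remaining $e$, the quadratic model has $\Psi(e)=e$ and $R_{\rm eff}=\min(R,1)$ on both steps. For small enough balls and small enough $c$, continuity gives (b). ∎
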